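# Training Lagrangian Support Vector Machines at a Rate Governed, up to Logarithms, by the Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is proposed for the quadratic program $\min_{u\ge0}\frac12u'Qu-e'u$ of the Lagrangian support vector machine (LSVM), where $Q=I/\nu+HH'$ has order $m$. The LSVM convergence theorem gives an iteration bound of order $\kappa=\nu\|Q\|$ per digit, and accelerated methods give $\sqrt\kappa$. We replace $\kappa$ by $\kappa_S=\nu\|Q_{SS}\|$, where $S$ is the **unknown** set of support vectors. From any starting point, and in exact arithmetic, the error is reduced by a factor $\epsilon$ after an expected number

$$O\big(\sqrt{\kappa_S}\;q^{6.5}\,(q+\log(1/\epsilon))\big),\qquad q=O(\log(2m\kappa)),$$

of matrix-vector products. Points that are not support vectors enter this bound only through logarithms. No strict complementarity assumption, estimate of $\kappa_S$ or matrix inversion is required, and any positive semidefinite kernel is allowed. The result is theoretical: its constants are large and no experiments are reported.

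## 1. Introduction

A support vector machine classifier is determined by its support vectors, and deleting all other training points leaves it unchanged. Global convergence rates of training algorithms, however, deteriorate as such points are added. In this work we show that, for the Lagrangian support vector machine (LSVM) of Mangasarian and Musicant (2001), the deterioration can be held to a polylogarithmic factor.

The LSVM problem for $m$ points is

$$\min_{0\le u\in R^m}\ \tfrac12u'Qu-e'u,\qquad Q=\frac I\nu+HH', \tag{1}$$

where $H$ holds the labeled data and $\nu>0$. Let $\bar u$ be its solution. Mangasarian and Musicant proved that their iteration contracts $\|Qu-Q\bar u\|$ by the factor $\|I-\alpha Q^{-1}\|$ whenever $0<\alpha<2/\nu$. This factor exceeds $1-2/\kappa$, where $\kappa:=\nu\|Q\|$. Define

$$S:=\{j:\bar u_j>0\},\qquad \kappa_S:=\nu\|Q_{SS}\|\le\kappa. \tag{2}$$

If $S$ were known, conjugate gradients applied to $Q_{SS}u_S=e$ would need $\tilde O(\sqrt{\kappa_S})$ matrix-vector products per digit. Theorem 4 attains this bound in expectation, from any starting point, without knowledge of $S$.

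The LSVM rate has been improved in several ways. Accelerated gradient and splitting methods need $O(\sqrt\kappa)$ iterations per digit (Nesterov, 2004, Giselsson and Boyd, 2017). Sharper constants have been obtained recently (Briceño-Arias and Roldán, 2026, Upadhyaya et al., 2026). Interior point methods need $O(\sqrt m)$ Newton steps per digit (Kojima et al., 1989), and for linear programs $m$ can be replaced by the rank, up to logarithms (Lee and Sidford, 2019). Other methods exploit decay in the spectrum of the whole data matrix (Liu et al., 2023, Karmarkar et al., 2025). None of these bounds distinguishes support vectors from other points.

Bounds that do use the solution are of two kinds. The first kind is local. Newton's method terminates finitely (Mangasarian, 2002), and first order methods speed up once they have identified $S$ (Liang et al., 2017). The bound on the identification time, however, involves the global condition number and a strict complementarity margin (Nutini et al., 2019). The second kind uses the *size* of $S$. It includes random sampling (Balcázar et al., 2001) and restricted eigenvalue analyses, which must control every principal submatrix of order $|S|$ (Agarwal et al., 2012, Lin and Xiao, 2015). It also includes 1-norm methods, whose condition number for (1) is $\nu|S|\max_jQ_{jj}\ge\kappa_S$ (Juditsky et al., 2023, Garber, 2025). We know of no earlier global bound that is polynomial in $\kappa_S$ and polylogarithmic in $m$ and $\kappa$.

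The closest work in spirit concerns semi-random linear systems, where consistent *equations* are added to a well conditioned system and are neutralized by reweighting (Jambulapati et al., 2023, Kelner et al., 2023). Here the added rows are inequalities. Their weights change at every step, and the difficulty is to retain acceleration.

Our filtered support vector machine (FSVM) algorithm borrows two tools. One is Nesterov's accelerated scheme. The other is the spectral filter of robust statistics (Diakonikolas et al., 2016), in its fast form based on a trace potential (Dong et al., 2019, Diakonikolas et al., 2022). What we add is a loss with an adjustable threshold for each point, together with a potential function in which only the thresholds of support vectors are charged. The thresholds are reminiscent of the coordinate scales of Duchi et al. (2011).

Section 2 gives the primal form of (1). Section 3 states FSVM and proves its global convergence, and Section 4 extends it to nonlinear kernels. Section 5 compares the bounds.

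A word about notation. Vectors are columns and a prime denotes transposition. The vector of ones is $e$, the identity matrix is $I$, and $x_+$ is the componentwise maximum of $x$ and $0$. Row $j$ of a matrix $B$ is $B_j$, and $B_S$ consists of the rows indexed by $S$. The norm $\|\cdot\|$ is the 2-norm, $\preceq$ is the positive semidefinite order, and $\mathbb E$ is expectation. Constants in $O(\cdot)$ are absolute, while $\tilde O(\cdot)$ also hides powers of $\log(2m\kappa)$. A **pass** is one multiplication of a vector by $H$ and one by $H'$. An LSVM iteration has the cost of a constant number of passes. We assume exact real arithmetic and access to independent standard normal variables.

## 2. The Linear Support Vector Machine and Its Support Vectors

Let the rows of $A\in R^{m\times n}$ be the training points, let the diagonal matrix $D$ hold their labels $\pm1$, and let $H=D[A\ \ {-e}]$. Collect the normal $w$ and the offset $\gamma$ of the separating plane in $x\in R^{n+1}$. With

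$$B:=\sqrt\nu H,\qquad t(x):=\sqrt\nu e-Bx,$$

the primal problem corresponding to (1) is

$$\min_x\ F(x):=\tfrac12\|x\|^2+\tfrac12\|t(x)_+\|^2. \tag{3}$$

Denote its solution by $\bar x$ and its optimal value by $\bar F$. The optimality conditions of (1) and (3) give

$$\bar x=H'\bar u,\qquad \bar u=\nu(e-H\bar x)_+. \tag{4}$$

Thus $S=\{j:t_j(\bar x)>0\}$. Moreover $\kappa=1+\|B\|^2$ and $\kappa_S=1+\|B_S\|^2$. The function $F$ is strongly convex with modulus 1 and has a $\kappa$-Lipschitz gradient, so

$$\|x-\bar x\|\le\|\nabla F(x)\|\le\kappa\|x-\bar x\|,\qquad F(x)-\bar F\le\tfrac12\|\nabla F(x)\|^2. \tag{5}$$

The terms of $F$ with $j\notin S$ vanish at $\bar x$, and so do their gradients. Deleting them changes neither the minimizer nor the minimum. By strong convexity,

$$\tfrac12\|x\|^2+\tfrac12\sum_{j\in S}t_j(x)_+^2\ \ge\ \bar F+\tfrac12\|x-\bar x\|^2\qquad\text{for all }x. \tag{6}$$

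Logarithmic factors will be expressed through the computable quantities

$$\Gamma:=\nu\operatorname{tr}Q,\qquad q:=\lceil\log_2\Gamma\rceil+6. \tag{7}$$

They satisfy $\max\{m,\kappa\}\le\Gamma\le m\kappa$, $\ \Gamma\le2^{q-6}$ and $q\ge6$.

## 3. FSVM (Filtered Support Vector Machine) Algorithm

We wish to take accelerated gradient steps on (3) with a stepsize near $1/\kappa_S$. Such a step is unsafe when the violated points produce curvature much larger than $\kappa_S$. In that case most of the curvature comes from points outside $S$. We therefore weaken the losses of the points responsible. The resulting drop in the objective will pay for the harm done to any support vectors among them.

For a threshold $a>0$ define

$$\omega(t,a):=\min\{1,(t_+/a)^{q-2}\},\qquad \phi(t,a):=\int_0^{t_+}s\,\omega(s,a)\,ds .$$

Explicitly, $\phi(t,a)=t_+^q/(qa^{q-2})$ for $t\le a$, and $\phi(t,a)=\frac12t^2-(\frac12-\frac1q)a^2$ for $t\ge a$. This function is nonnegative, nonincreasing in $a$, and convex and continuously differentiable in $t$. The explicit formulas give

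$$\tfrac12t_+^2-\tfrac12a^2\le\phi(t,a)\le\tfrac12t_+^2,\qquad \phi(t,a)\ge\omega(t,a)\,t^2/q. \tag{8}$$

For $0<\beta\le1$ we have $\omega(s,\beta a)\le\beta^{-q}\omega(s,a)$. We also have $\partial\phi/\partial a\ge-a$. Consequently

$$\phi(t,\beta a)\le\beta^{-q}\phi(t,a),\qquad \phi(t,\beta a)\le\phi(t,a)+\tfrac12(1-\beta^2)a^2. \tag{9}$$

Our first lemma shows that raising the threshold after a step yields a quadratic upper bound involving only the curvature before the step.

**Lemma 1** *Let $t,\delta\in R$, $a>0$, $0<\mu\le1$, $\theta=\mu\,\omega(t,a)$ and $\hat a\ge\max\{a,4q|\delta|\}$. Suppose that either $\chi=0$ and $\mu=1$, or else $\chi=1$, $\theta\ge2^{5-q}$ and $\hat a\ge4t$. Then*

$$\phi(t+\delta,\hat a)\le\mu\phi(t,a)+\theta t\delta+(2q\theta+q2^{4-q})\delta^2-\chi\,\frac{\theta t^2}{2q}. \tag{10}$$

**Proof** We shall use the bound

$$\phi(s,\hat a)\le2^{2-q}s_+^2/q\qquad\text{for }s\le\hat a/2. \tag{11}$$

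Let $\chi=0$ and $\delta\le t_+/q$. Every $s$ between $t$ and $t+\delta$ is at most $(1+1/q)t_+$. Wherever it exists on this segment, the second derivative of $\phi(\cdot,a)$ is therefore at most $q\,\omega(s,a)\le3q\theta$. Taylor's formula and $\hat a\ge a$ give (10).

Let $\chi=0$ and $\delta>t_+/q$. Then $t+\delta\le2q\delta\le\hat a/2$. By (11) the left side of (10) is at most $q2^{4-q}\delta^2$, and the other terms on the right are nonnegative.

Finally let $\chi=1$. Again $t+\delta\le\hat a/2$, so the left side is at most

$$2^{3-q}(t^2+\delta^2)/q\ \le\ \theta t^2/(4q)+q2^{4-q}\delta^2.$$

The right side is at least this large, because $\mu\phi(t,a)\ge\theta t^2/q$ by (8) and $t\delta+q\delta^2\ge-t^2/(4q)$. □

We next describe the filter that chooses the weights $\theta_j$. Its input is a parameter $\sigma\ge1$, an index set $J$, and numbers $t_j>0$ and $\omega_j\in[2^{5-q},1]$ for $j\in J$. It raises the weights gradually toward $\omega_j$ and freezes those that cause excessive curvature.

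**Filter.** Start with an empty frozen set $Z$. For $c=2^{5-q},2^{6-q},\ldots,1$ perform a *stage*: set $\theta_j=\min\{\omega_j,c\}$ for $j\in J\setminus Z$, and then repeat the following *round* $6q+3$ times.

(a) Draw fresh independent standard normal variables $\xi_j$ and compute

$$p=Y^{3q}\sum_{j\in J\setminus Z}\xi_j\sqrt{\theta_j}\,B_j',\qquad\text{where}\quad Y=\sum_{j\in J\setminus Z}\theta_jB_j'B_j .$$

(b) Group the indices $j\in J\setminus Z$ with $(B_jp)^2>\|p\|^2/m$ by the value of $\lfloor\log_2(|B_jp|/t_j)\rfloor$.

(c) Move into $Z$ every group over which $\sum_j\theta_j(B_jp)^2\ge400q^2\sigma\|p\|^2$.

A frozen index keeps the weight it had when it entered $Z$. On exit, therefore, $\theta_j=\omega_j$ on $J\setminus Z$ and $2^{5-q}\le\theta_j\le\omega_j$ on $Z$. The matrix $Y$ is only applied to vectors, so the filter costs $O(q^3)$ passes.

**Lemma 2** *Let $\sigma\ge\kappa_S$ and $M:=6\cdot10^4q^3\sigma$. Suppose that the $t_j$, $j\in J$, lie within a factor $2^{7q}$ of one another. The output of the filter always satisfies*

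$$\sum_{j\in Z\cap S}t_j^2\le\frac1{100q^2}\sum_{j\in Z}\theta_jt_j^2. \tag{12}$$

*With probability at least $1-qm2^{-6q-2}$ it also satisfies*

$$\Big\|\sum_{j\in J}\theta_jB_j'B_j\Big\|\le16qM. \tag{13}$$

**Proof** Let $W$ be a group frozen in step (c), with $\tau\le|B_jp|/t_j<2\tau$ on $W$. Then

$$\sum_{j\in W\cap S}t_j^2\le\frac{\|B_Sp\|^2}{\tau^2}\le\frac{\sigma\|p\|^2}{\tau^2},\qquad \sum_{j\in W}\theta_jt_j^2\ge\frac{400q^2\sigma\|p\|^2}{4\tau^2}.$$

The frozen groups partition $Z$, so summation gives (12).

To prove (13), put $k=6q+2$ and consider one round, conditionally on the past. For the grouped indices, $\|p\|/\sqrt\Gamma<|B_jp|\le\sqrt\Gamma\|p\|$. The ratios $|B_jp|/t_j$ thus lie within a factor $2^{8q-6}$ of one another, and there are at most $8q$ groups. If $U$ is the set of indices still unfrozen after the round, then

$$\sum_{j\in U}\theta_j(B_jp)^2\le(1+3200q^3\sigma)\|p\|^2\le\frac M{16}\|p\|^2. \tag{14}$$

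The vector $p$ is centered Gaussian with covariance $Y^{k-1}$. Put $c_j=\theta_jB_jY^{k-1}B_j'$ for each index unfrozen before the round. These numbers sum to $\operatorname{tr}Y^k$. When $c_j>0$ we have $\theta_j(B_jp)^2=c_j\zeta_j^2$ with $\zeta_j$ standard normal, and $|\zeta_j|<1/4$ has probability below $1/4$. Splitting according to this event and using (14), we obtain

$$\mathbb E\sum_{j\in U}c_j\le\tfrac14\operatorname{tr}Y^k+M\,\mathbb E\|p\|^2=\tfrac14\operatorname{tr}Y^k+M\operatorname{tr}Y^{k-1}. \tag{15}$$

Let $\hat Y=\sum_{j\in U}\theta_jB_j'B_j\preceq Y$. For a unit vector $d$, Jensen's inequality gives $(d'\hat Yd)^{k-1}\le(d'Yd)^{k-1}\le d'Y^{k-1}d$. Applying this to an orthonormal eigenbasis of $\hat Y$ yields

$$\operatorname{tr}\hat Y^k\le\operatorname{tr}(Y^{k-1}\hat Y)=\sum_{j\in U}c_j.$$

For $\lambda\ge0$ we have $M\lambda^{k-1}\le\frac14\lambda^k+\frac14(4M)^k$, and $Y$ has at most $m$ nonzero eigenvalues. With $\Phi:=m(4M)^k$, inequality (15) therefore implies

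$$\mathbb E\operatorname{tr}\hat Y^k\le\tfrac12\operatorname{tr}Y^k+\tfrac14\Phi. \tag{16}$$

We claim that $\mathbb E\operatorname{tr}Y^k\le2^k\Phi$ at the first round of every stage. This holds in the first stage, where $\|Y\|\le2^{5-q}\Gamma\le1$. If it holds in some stage, then $k+1$ applications of (16) bound the expectation by $\Phi$ at the end of that stage. The next stage at most doubles each weight, which proves the claim.

By Markov's inequality, the first matrix of a given stage has norm above $16M$ with probability at most $m2^{-k}$. Each term of the sum in (13) occurs, with its final weight, in the first matrix of some stage. This is the stage in which it was frozen, or the last stage if it was never frozen. There are at most $q$ stages, and (13) follows. □

We can now give the iterative scheme.

**Run.** The input is a point $x^0$ with $r:=\|\nabla F(x^0)\|>0$ and a guess $\sigma\ge1$ for $\kappa_S$. Set

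$$L=10^7q^5\sigma,\qquad\rho=L^{-1/2},\qquad\eta=\frac\rho{2q},\qquad T=\Big\lceil\frac{6q}\eta\Big\rceil .$$

Start from $x=v=x^0$ and $a=2^{-q}re$. Perform the following iteration $T$ times and return $x$.

1. Replace $a$ by $\sqrt{1-\eta}\;a$.
2. Set $y=(x+\rho v)/(1+\rho)$, $\ t=t(y)$ and $\omega_j=\omega(t_j,a_j)$.
3. Apply the filter to $J=\{j:\omega_j\ge2^{5-q},\ t_j\le2^qr\}$. Set $\theta_j=\omega_j$ for $j\notin J$. Let $\chi$ be the indicator vector of $Z$.
4. Compute $g=y-\sum_{j=1}^m\theta_jt_jB_j'$ and $\delta=Bg/L$. Replace $(x,v,a)$ by

$$\hat x=y-\frac gL,\qquad\hat v=(1-\rho)v+\rho(y-g),\qquad\hat a_j=\max\{a_j,\,4q|\delta_j|,\,4\chi_jt_j\}. \tag{17}$$

Since $T\le4\cdot10^4q^{4.5}\sqrt\sigma$, a run costs $O(q^{7.5}\sqrt\sigma)$ passes, whatever the value of $\kappa_S$.

**Lemma 3** *If $\kappa_S\le\sigma\le2^q$, then with probability at least $3/4$ the run returns a point with $\|\nabla F(x)\|\le2^{-q}r$.*

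**Proof** We first check that Lemma 2 applies. Throughout the run,

$$a_j\ge2^{-q}r(1-\eta)^{T/2}\ge2^{-q}r\exp(-3.1q)\ge2^{1-6q}r.$$

The condition $\omega_j\ge2^{5-q}$ forces $t_j\ge a_j/2$. Hence $2^{-6q}r\le t_j\le2^qr$ on $J$. The probability that (13) fails in some iteration is at most

$$Tqm2^{-6q-2}\le\tfrac14\cdot625\,q^{5.5}2^{-4.5q}\le\tfrac14,$$

where we used $\sigma\le2^q$, $m\le2^{q-6}$ and $q\ge6$. Assume from now on that (13) never fails.

Define

$$F_a(x):=\tfrac12\|x\|^2+\sum_{j=1}^m\phi(t_j(x),a_j),\qquad N:=\sum_{j\in S}a_j^2,$$

$$\Psi:=F_a(x)-\bar F+\tfrac12\|v-\bar x\|^2+\tfrac12N .$$

By (6) and (8),

$$\Psi\ge\sum_{j\notin S}\phi(t_j(x),a_j)+\tfrac12\|x-\bar x\|^2+\tfrac12\|v-\bar x\|^2. \tag{18}$$

Initially, (5) and (8) give $\Psi+2qN\le r^2+3qm4^{-q}r^2\le2r^2$. We show that an iteration starting with $\Psi+2qN\le2r^2$ multiplies this quantity by at most $1-\eta/2$.

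Consider step 1. Apply the first inequality of (9) for $j\notin S$, noting that $(1-\eta)^{-q/2}\le1+q\eta$, and apply the second for $j\in S$. By (18), $F_a(x)$ increases by at most $q\eta\Psi+\eta N/2$. At the same time $N/2$ decreases by $\eta N/2$. The values after step 1 therefore satisfy

$$\Psi_1\le(1+\rho/2)\Psi,\qquad N_1=(1-\eta)N. \tag{19}$$

In the rest of the iteration, $a$ denotes the thresholds after step 1.

Next we bound the curvature. By (18), both $x$ and $v$ are within $2r$ of $\bar x$, and hence so is $y$. For $j\notin S$ it follows that $t_j\le2\sqrt\Gamma r\le2^qr$. Every index outside $J$ thus belongs to $S$ or has weight below $2^{5-q}$. With (13) we get

$$\Big\|\sum_{j=1}^m\theta_jB_j'B_j\Big\|\le16qM+\sigma+1\le\frac L{10q}. \tag{20}$$

Put $\mu_j=\theta_j/\omega_j$ for $j\in Z$ and $\mu_j=1$ otherwise, and let

$$\tilde F(z):=\tfrac12\|z\|^2+\sum_{j=1}^m\mu_j\phi(t_j(z),a_j).$$

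This function is strongly convex with modulus 1. It satisfies $\tilde F\le F_a\le F$ and $\nabla\tilde F(y)=g$.

Since $t(\hat x)=t+\delta$, Lemma 1 applies to every $j$. Sum (10) over $j$ and add the expansion of $\frac12\|y-g/L\|^2$. The linear terms total $-\|g\|^2/L$. By (20) and $\|B\|^2\le2^{q-6}$, the quadratic terms total at most

$$\Big(\frac12+\frac L5+\frac q4\Big)\frac{\|g\|^2}{L^2}\le0.3\,\frac{\|g\|^2}L.$$

Thus

$$F_{\hat a}(\hat x)\le\tilde F(y)-0.7\,\frac{\|g\|^2}L-\frac1{2q}\sum_{j\in Z}\theta_jt_j^2. \tag{21}$$

We now charge for the raised thresholds. Let $\hat N$ and $\hat\Psi$ be the values after step 4. From (17),

$$0\le\hat N-N_1\le\frac{16q^2\|B_Sg\|^2}{L^2}+16\sum_{j\in Z\cap S}t_j^2.$$

Multiply by $2q+\frac12\le3q$, and use (12) and $\|B_S\|^2\le\sigma$, to obtain

$$(2q+\tfrac12)(\hat N-N_1)\le0.2\,\frac{\|g\|^2}L+\frac1{2q}\sum_{j\in Z}\theta_jt_j^2. \tag{22}$$

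It remains to apply the usual accelerated gradient estimate to $\tilde F$. Step 2 gives $\rho(v-y)=y-x$. Expanding $\|\hat v-\bar x\|^2$ and using convexity of the squared norm, we find

$$\begin{aligned}\tfrac12\|\hat v-\bar x\|^2\le{}&(1-\rho)\big(\tfrac12\|v-\bar x\|^2+g'(x-y)\big)\\&+\rho\big(\tfrac12\|y-\bar x\|^2+g'(\bar x-y)\big)+\frac{\|g\|^2}{2L}.\end{aligned}$$

Convexity gives $g'(x-y)\le F_a(x)-\tilde F(y)$. Strong convexity bounds the second parenthesis by $\tilde F(\bar x)-\tilde F(y)\le\bar F-\tilde F(y)$. Hence

$$\tfrac12\|\hat v-\bar x\|^2\le(1-\rho)\big(F_a(x)+\tfrac12\|v-\bar x\|^2\big)+\rho\bar F-\tilde F(y)+\frac{\|g\|^2}{2L}. \tag{23}$$

Add (21), (22) and (23). The terms involving $g$, $Z$ and $\tilde F(y)$ cancel, leaving

$$\hat\Psi+2q\hat N\le(1-\rho)\Psi_1+(2q+\rho/2)N_1 .$$

By (19) and $\rho=2q\eta$, the right side is at most

$$(1-\rho/2)\Psi+2q(1+\eta/2)(1-\eta)N\le(1-\eta/2)(\Psi+2qN).$$

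This is the required contraction.

After $T$ iterations, (18) gives $\|x-\bar x\|^2\le4r^2\exp(-3q)$. By (5), $\|\nabla F(x)\|\le2\Gamma\exp(-1.5q)\,r\le2^{-q}r$. □

The success of a run can be tested in one pass, so $\kappa_S$ need not be known. This leads to our main result.

**Theorem 4 (FSVM Algorithm & Its Global Convergence)** *Let $H$ be any real matrix with $m$ rows and let $\nu>0$. Choose any $u^0\in R^m$ and put $x^0=H'u^0$. Given $x^i$ with $\nabla F(x^i)\ne0$, perform independent runs from $x^i$ with $\sigma=\min\{2^l,2^q\}$, $l=0,1,\ldots$, until one returns a point $x^{i+1}$ with*

$$\|\nabla F(x^{i+1})\|\le2^{-q}\|\nabla F(x^i)\|.$$

*If $\nabla F(x^i)=0$, set $x^{i+1}=x^i$. For $i\ge1$ let $u^i=\nu(e-Hx^i)_+$. Then each step from $x^i$ to $x^{i+1}$ takes an expected number $O(\sqrt{\kappa_S}\,q^{7.5})$ of passes, and*

$$\|Qu^i-Q\bar u\|\le2^{-q(i-3)}\,\|Qu^0-Q\bar u\|. \tag{24}$$

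*In particular, for $0<\epsilon<1$, a point $u\ge0$ with $\|Qu-Q\bar u\|\le\epsilon\|Qu^0-Q\bar u\|$ is obtained after an expected number*

$$O\big(\sqrt{\kappa_S}\;q^{6.5}\,(q+\log(1/\epsilon))\big) \tag{25}$$

*of passes.*

**Proof** Let $l_0=\lceil\log_2\kappa_S\rceil\le q$. The costs of the runs with $l<l_0$ form a geometric sum of order $\sqrt{\kappa_S}\,q^{7.5}$. By Lemma 3, run $l_0+s$ is reached with probability at most $4^{-s}$. It costs $O(2^{s/2}\sqrt{\kappa_S}\,q^{7.5})$ passes. Summing over $s\ge0$ gives the expected cost of a step.

By (5) and the acceptance test,

$$\|x^i-\bar x\|\le2^{-qi}\kappa\|x^0-\bar x\|\le2^{-qi}\kappa\|H\|\,\|u^0-\bar u\|.$$

The map $(\cdot)_+$ is nonexpansive, so (4) gives

$$\|u^i-\bar u\|\le\nu\|H\|\,\|x^i-\bar x\|\le2^{-qi}\kappa^2\|u^0-\bar u\|.$$

Since $\|Q\|\,\|Q^{-1}\|\le\kappa\le2^q$, we obtain (24). Taking $i=3+\lceil q^{-1}\log_2(1/\epsilon)\rceil$ gives (25). □

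Randomness affects only the number of passes, never the validity of (24). Besides the data, the algorithm stores a constant number of vectors of lengths $m$ and $n+1$.

## 4. FSVM for Nonlinear Kernels

For a symmetric positive semidefinite kernel matrix $K\in R^{m\times m}$, the LSVM problem is (1) with $Q=I/\nu+DKD$. Theorem 4 applies with $H=(DKD)^{1/2}$, because none of its estimates involves the number of columns of $H$.

This square root is never computed. Each of the vectors $x,v,y,g,p$ has the form $B'd$, and we store $d\in R^m$ in its place. The only other operations needed are

$$B(B'd)=\nu DKDd,\qquad\|B'd\|^2=\nu\,d'DKDd.$$

Also $\Gamma=m+\nu\operatorname{tr}K$. Hence (24) and (25) remain valid, with a pass meaning one multiplication by $K$ and with $\kappa_S=1+\nu\|K_{SS}\|$. The $m\times m$ inversion required by the kernel version of LSVM is avoided.

## 5. Comparisons

Since $\kappa_S\le\kappa$, the bound (25) is within polylogarithmic factors of the accelerated bound on every instance. The following family shows that it can be polylogarithmic while the earlier bounds are polynomial.

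Take the $2n$ points $\pm\sqrt n\,I_j$, $j=1,\ldots,n$, with labels $\pm1$, and let $\nu=1/(2n)$. Their rows in $H$ are $[\sqrt n\,I_j\ \ {\mp1}]$. Substitution in $\nabla F=0$ gives $w=e/(2\sqrt n)$ and $\gamma=0$. All $2n$ points are support vectors and $H_S'H_S=2nI$, so $\kappa_S=2$.

Now add $n$ copies of each point $3\sqrt n\,I_j$, with label $+1$. Their rows have inner product $3/2$ with $\bar x$, so neither $\bar x$ nor $S$ changes. However $\nu A'A=(1+4.5n)I$, and by interlacing $\nu Q$ has at least $n$ eigenvalues above $4.5n$. The large value of $\kappa$ thus cannot be removed by deflating a few eigenvalues.

| Method | Factor multiplying $\log(1/\epsilon)$, up to logarithms | Value here |
|---|---|---|
| LSVM | $\kappa$ | $\Omega(n)$ |
| Accelerated gradient, splitting | $\sqrt\kappa$ | $\Omega(\sqrt n)$ |
| Restricted eigenvalue bounds | at best $\max_{\lvert J\rvert=\lvert S\rvert}\sqrt{\nu\lVert Q_{JJ}\rVert}$ | $\Omega(\sqrt n)$ |
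| 1-norm methods | at best $\sqrt{\nu\lvert S\rvert\max_jQ_{jj}}$ | $\Omega(\sqrt n)$ |
| Interior point (Newton steps) | $\sqrt m$, at best $\sqrt{\operatorname{rank}H}$ | $\Omega(\sqrt n)$ |
| FSVM (in expectation) | $\sqrt{\kappa_S}$ | $\sqrt2$ |

Table 1: Global iteration bounds on the family above. The table compares guarantees, not observed behavior.

The symmetry of the added points plays no role in the last row. The FSVM bound stays polylogarithmic in $n$ per digit for any polynomial number of added points with polynomially bounded norms and $H_j\bar x\ge1$. This includes points lying exactly on the bounding planes.

The comparison has three limitations.

1. When $\kappa_S$ is comparable to $\kappa$, ordinary acceleration is better by the logarithmic factors in (25). When $\kappa_S$ is very large, interior point bounds can be smaller.
2. Like the LSVM theorem, Theorem 4 counts operations on the full data matrix. Accelerated coordinate methods (Shalev-Shwartz and Zhang, 2016) can need less total arithmetic, at the price of at least order $m$ sequential steps.
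3. The constants were chosen to keep the proofs short, and we make no claim about practical running times.

## 6. Conclusion

A randomized algorithm for the LSVM problem has been given whose global linear rate depends on $\sqrt{\kappa_S}$, a quantity determined by the support vectors. The other training points contribute only polylogarithmic factors to the expected number of matrix-vector products. The result holds for linear and positive semidefinite kernels, without any nondegeneracy assumption.

Future work includes removing the randomization while keeping the cost of a pass, and lowering the powers of the logarithm. It would also be of interest to treat the standard hinge loss, where the natural analogue of $S$ is the set of points whose multipliers lie strictly between their bounds.
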